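# SAMPLING AND INTEGRATION OF NEAR LOG-CONCAVE, LOG-LIPSCHITZ FUNCTIONS ON THE CUBE BY A CAUCHY WALK

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a positive function on a cube of side $d$ in $\mathbf R^n$ whose logarithm is $\alpha$-Lipschitz in the maximum norm and concave up to an additive defect $\beta$. Put $m=\max\{2,\lceil\alpha d\rceil\}$. Applegate and Kannan sample according to $F$ with about $n^3m^2e^{2\beta}$ evaluations. We show that $m^2e^{\beta}$ evaluations suffice for error $\epsilon$, up to a factor polynomial in $\beta$ and $\log(nm/\epsilon)$. Up to a similar factor, $m^2\min\{m,n\}e^\beta/\epsilon^2$ evaluations suffice for integration. The sampler is a Metropolis walk whose coordinates make independent Cauchy-like jumps. It needs neither rounding nor a warm start. Even for $\beta=0$, it improves polynomially on the previous bounds when $n^\delta\le m\le n^{3/2-\delta}$ for a fixed $\delta>0$. For $n\ge4$ and $m\ge16e^\beta$, its worst-case spectral gap is optimal, up to logarithms, among Metropolis walks with a fixed symmetric proposal on the same grid.

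## 1 Introduction

Let $A=[0,d]^n$, and let $F=e^f$ be given by an evaluation oracle on $A$. Following Applegate and Kannan (1991), we assume that we know numbers $\alpha,\beta$ such that, for all $x,y\in A$ and $\lambda\in[0,1]$,

$$|f(x)-f(y)|\le\alpha|x-y|_\infty, \tag{1}$$

$$f(\lambda x+(1-\lambda)y)\ge\lambda f(x)+(1-\lambda)f(y)-\beta. \tag{2}$$

Three problems are treated, with $0<\epsilon,\epsilon'\le1/2$.

1. **Sampling according to $F$.** Produce a point whose law is within total variation distance $\epsilon$ of the density $F/\int_AF$.
2. **Integration.** Estimate $\int_AF$ to relative error $\epsilon$, with failure probability at most $\epsilon'$.
3. **Sampling from convex bodies.** Given a membership oracle for a convex body with $[-1,1]^n\subseteq K\subseteq[-R,R]^n$, sample from $K$ within total variation distance $\epsilon$ of uniform.

Throughout,

$$m=\max\{2,\lceil\alpha d\rceil\},\qquad \ell=\ln(2nm),\qquad \Gamma=(1+\beta)\ell .$$

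The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides fixed powers of $\Gamma$, $\log(1/\epsilon)$ and $\log(1/\epsilon')$.

**Theorem 1** Under (1) and (2), problem 1 can be solved with

$$O\big(e^\beta m^2\,\Gamma^{13}\log^2(m/\epsilon)\big)=\tilde O(e^\beta m^2)$$

evaluations of $F$, and problem 2 with

$$\tilde O\big(e^\beta m^2\min\{m,n\}/\epsilon^2\big)$$

evaluations. The expected arithmetic cost is $\tilde O(n)$ per evaluation. Problem 3 can be solved with $\tilde O(n^2R^2)$ membership queries.

Section 7 gives two lower bounds. When $n$ and $m$ are large enough in terms of $\beta$, every algorithm needs $\Omega(e^\beta)$ evaluations. When $n\ge4$ and $m\ge16e^\beta$, every Metropolis walk on our grid with a fixed symmetric proposal has worst-case relaxation time $\Omega(e^\beta m^2)$.

Applegate and Kannan sample in $O(n^2m^2e^{2\beta}\log(1/\epsilon q(x_0)))$ steps, where $q(x_0)$ is the stationary probability of the starting state. This is $\tilde O(n^3m^2e^{2\beta})$ from the best start, and their integration bound is then $\tilde O(n^6m^2e^{2\beta}/\epsilon^2)$. Frieze, Kannan and Polson (1994) and Frieze and Kannan (1999) sharpened the analysis of that walk for log-concave functions. It changes one coordinate per step, so its cost remains polynomial in $n$. For $\beta>0$, Belloni, Liang, Narayanan and Rakhlin (2015) analysed hit-and-run. Their warm-start bound is $\tilde O(n^2e^{6\beta})$ times the square of a roundness ratio.

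More is known when $\beta=0$.

- Liu, Peng, Stepin and Tang (2026) round a log-concave function with $\tilde O(n^3)$ queries. After rounding, Kook and Vempala (2025) sample with $\tilde O(n^3)$ queries and integrate with $\tilde O(n^3/\epsilon^2)$.
- Without rounding, the sampler of Liu et al., started by Gaussian cooling (see also Kook and Vempala (2026)), costs $\tilde O(n^{3/2}(n+m))$ in our parameters. For problem 3 it costs $\tilde O(n^{5/2}R)$.
- Gopi, Lee and Liu (2022) obtained nearly dimension-free query bounds for Lipschitz convex potentials with a quadratic regularizer. Their method, combined with Chen, Chewi, Salim and Wibisono (2022) and the log-Sobolev stability theorem of Milman (2012), yields $\tilde O(m^3)$ here.

The best sampling bound that we can extract from earlier work for $\beta=0$ is therefore

$$\tilde O\big(\min\{m^3,\ n^{3/2}(n+m),\ n^3\}\big).$$

Theorem 1 improves it by a power of $n$ whenever $n^\delta\le m\le n^{3/2-\delta}$. For instance, at $m=n$, and for problem 3 with bounded $R$, the exponent drops from $5/2$ to $2$. We obtain no improvement for $\beta=0$ and $m\ge n^{3/2}$, nor for the volume of a general convex body.

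The walk is suggested by the stability of the Cauchy law, the property used in the $\ell_1$ sketches of Indyk (2006). If $\xi$ has independent standard Cauchy coordinates, then $a\cdot\xi$ is Cauchy with scale $|a|_1$. Taking $a=\nabla f$, condition (1) suggests that a proposed step $\xi/\alpha$ is often accepted. Taking $a$ to be the gradient of a test function suggests that this step changes the function as much as the best step of $\ell_\infty$ length $1/\alpha$ would. So the walk can move along long diagonal directions without knowing where they are. Heavy-tailed proposals were studied earlier as a remedy for heavy-tailed targets, by Jarner and Roberts (2007) and by He, Mousavi-Hosseini, Balasubramanian and Erdogdu (2024).

The proof borrows several ideas. The use of Knothe's map to analyse coordinate updates is due to Ascolani, Lavenant and Zanella (2024), who treated Gibbs sampling of smooth log-concave densities. Passing from concentration to isoperimetry under convexity is a principle of Milman (2009). We carry it out with density bounds along transport paths, as in Rajala (2012). The main new steps are the shift inequality (Lemma 2), the majorant in Lemma 3, the nonsmooth small-set estimate (Lemma 5), and the bundling of many jumps into one evaluation (Lemma 6).

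## 2 The Cauchy walk

Rescale so that $A=[0,m]^n$. Then $f$ is 1-Lipschitz in the maximum norm, so

$$\sum_i|\partial_if|\le1\quad\text{almost everywhere}. \tag{3}$$

Cut $A$ into unit cubes, called cells. Let $V$ be the set of their centers, and let $C_x$ be the cell with center $x$.

The *free process* is the continuous-time chain on $V$ that jumps from $x$ to $x+ke_i$ at rate $k^{-2}$, for every $i$ and every integer $k\ne0$ with $x+ke_i\in V$. Its transition matrix $R_t$ at time $t$ is symmetric. Its total jump rate is less than $4n$, so for $t\le1$ it can be simulated with $\tilde O(n)$ expected operations. It never evaluates $F$.

Let $J=\lceil\log_24n\rceil$. One step of the *Cauchy walk* from $x$ does nothing with probability $1/2$. Otherwise it proceeds as follows.

1. Choose $j$ uniformly from $\{0,\dots,J\}$.
2. Run the free process from $x$ for time $2^{-j}$, reaching $y$.
3. Move to $y$ with probability $\min\{1,F(y)/F(x)\}$.

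A step costs at most one new evaluation.

**Proposition 1** The Cauchy walk is ergodic and reversible with respect to $q(x)=F(x)/\sum_{y\in V}F(y)$. Its Dirichlet form is

$$\mathcal D(g)=\frac1{4(J+1)}\sum_{j=0}^J\sum_{x,y\in V}R_{2^{-j}}(x,y)\min\{q(x),q(y)\}\,(g(x)-g(y))^2 .$$

**Proof** It is a lazy Metropolis chain whose proposal matrix is symmetric and positive. ■

## 3 The Cauchy walk mixes rapidly

For the analysis, normalize $\int_AF=1$. Let $\mu$ be the measure with density $F$, and write $\mu(x)=\mu(C_x)$. A function on $V$ is also regarded as a function on $A$ that is constant on cells. The norm $\|\cdot\|$ and the inner product are those of $L^2(\mu)$.

By the Lipschitz condition, each of the following is within a factor $e$ of $\mu(x)$: the probability $q(x)$, the values of $F$ on $C_x$, and $\mu(y)$ for $|x-y|_\infty\le1$.

**Theorem 2** Let $\lambda_*=c\,e^{-\beta}m^{-2}\Gamma^{-13}$. If $g:V\to[0,\infty)$ satisfies $\mu(g>0)\le e^{-H}\le1/2$, then

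$$\mathcal D(g)\ge\lambda_*\min\{H,m\}\,\|g\|^2 .$$

We first study a form in which each jump is accepted or rejected separately:

$$\mathcal E=\sum_i\mathcal E_i,\qquad \mathcal E_i(g)=\sum_{k\ge1}\ \sum_{x:\ x,\,x+ke_i\in V}\frac{\min\{\mu(x),\mu(x+ke_i)\}}{k^2}\,\big(g(x+ke_i)-g(x)\big)^2 .$$

For a function on a discrete interval $I=\{a,a+1,\dots,b\}$, put

$$E_I(g)=\sum_{x<y\text{ in }I}\frac{(g(x)-g(y))^2}{(x-y)^2}.$$

**Lemma 1** (one dimension) If $|I|\le m$, then

$$(\max_Ig-\min_Ig)^2\le C\ell\,E_I(g), \tag{4}$$

$$\Big|\sum_{x=a}^{b-1}(\phi(x)-\phi(a))(g(x+1)-g(x))\Big|\le C\ell^2\sqrt{E_I(\phi)E_I(g)}. \tag{5}$$

**Proof** For (4), by passing to a subinterval it suffices to bound $(g(a)-g(b))^2$. Let $I_j$ consist of the first $\min\{2^j,|I|\}$ points. The means of $g$ on $I_{j+1}$ and on $I_j$ differ by

$$\frac1{|I_j||I_{j+1}|}\sum_{x\in I_j,\ y\in I_{j+1}\setminus I_j}(g(y)-g(x)).$$

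There are at most $|I_j|^2$ terms, and $|x-y|\le|I_{j+1}|$ in each. So the square of this difference is at most the part of $E_I(g)$ coming from these pairs. The $O(\ell)$ values of $j$ use disjoint sets of pairs. Hence $g(a)$ is within $\sqrt{C\ell E_I(g)}$ of the mean on $I$, and likewise so is $g(b)$.

For (5) we use the subdivision argument of Young (1936). Call the sum $S(a,b)$. For $a<p<b$,

$$S(a,b)=S(a,p)+S(p,b)+(\phi(p)-\phi(a))(g(b)-g(p)).$$

Bisect repeatedly down to intervals of length one, where $S=0$. By (4) and Cauchy–Schwarz, the product terms at any one depth total at most $C\ell\sqrt{E_I(\phi)E_I(g)}$. There are $O(\ell)$ depths. ■

Let $\bar g$ be the multilinear interpolation of $g$ on $[\frac12,m-\frac12]^n$, extended to $\mathbf R^n$ by clamping each coordinate to that range. The next lemma says that $\mathcal E$ controls a shift by $v$ even when the Euclidean length of $v$ is nearly $\sqrt m$.

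**Lemma 2** (shifts) Let $g:V\to[0,1]$ and $u\ge1$. If $|v|_\infty\le1/(4u)$ and $|v|_2^2\le m/u^2$, then

$$\int\Big[(\bar g(z+v)-g(z))^2+|\nabla\bar g(z+v)|_2^2\Big]d\mu(z)\le C\ell^2\big(\mathcal E(g)+ne^{-u}\big).$$

The proof uses only (1) and is given in the Appendix. We now bring in (2). Put $B=\beta\lceil\log_2(n+2)\rceil\le C\Gamma$.

**Lemma 3** (two envelopes)

(a) There is a concave $f_0$ on $A$, of oscillation at most $m$, with $f-B\le f_0\le f$.

(b) There is an $f_1$, 1-Lipschitz in the maximum norm, with $f\le f_1\le f+\beta$, such that for almost every $z\in A$,

$$f_1(z)+\nabla f_1(z)\cdot(y-z)\ge f(y)-B\qquad\text{for all }y\in A. \tag{6}$$

**Proof** Part (a) is the theorem of Hyers and Ulam (1952) with a logarithmic constant, as in Cholewa (1984). By Carathéodory's theorem, the concave envelope of $f$ is a supremum over convex combinations of $n+2$ points. Applying (2) along a balanced binary tree shows that the envelope is at most $f+B$. It also lies between $f$ and $\max f$. Subtract $B$ from it to get $f_0$.

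For (b), define

$$f_1(z)=\sup_{x,x'\in A,\ \lambda\in[0,1]}\Big[(1-\lambda)f(x)+\lambda f_0(x')-\big|z-(1-\lambda)x-\lambda x'\big|_\infty\Big].$$

This is 1-Lipschitz and at least $f$. It is at most $f+\beta$ by $f_0\le f$, (2) and the Lipschitz condition.

Given $(x,x',\lambda)$, a point $y\in A$ and $s\in(0,1)$, put $\lambda'=(1-s)\lambda+s$ and $x''=((1-s)\lambda x'+sy)/\lambda'$. Using the triple $(x,x'',\lambda')$ and the concavity of $f_0$ gives

$$f_1((1-s)z+sy)\ge(1-s)f_1(z)+sf_0(y).$$

Let $s\to0$ at a point of differentiability. ■

Replacing $f$ by $f_0$ would cost a factor $e^B=n^{\Theta(\beta)}$. Replacing it by $f_1$ costs only $e^\beta$, and leaves $B$ as an additive error.

We use three published facts.

- **Concentration.** Let $\pi$ be a log-concave probability density with covariance $\Sigma$, and put $|v|_\Sigma=|\Sigma^{-1/2}v|_2$. If $\chi$ has $\pi$-mean zero and is 1-Lipschitz for $|\cdot|_\Sigma$, then $\int e^{\chi/\kappa}d\pi\le3$, where $\kappa=C\sqrt\ell$. This combines the Poincaré inequality of Klartag (2023) with the exponential integrability that a Poincaré inequality implies (Bobkov and Ledoux (1997)).
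- **Transport to the uniform law** (Talagrand (1996)). A law $\pi$ on $[0,m]^n$ with relative entropy $D$ with respect to the uniform law has a coupling $(X,U)$ with the uniform law such that $\mathbf E|X-U|_2^2\le Cm^2D$.
- **Interpolation** (McCann (1997)). Let $\sigma_0,\sigma_1$ be compactly supported probability densities, let $T$ be the optimal map between them for the square of a Euclidean norm, and let $T_s(x)=(1-s)x+sT(x)$. The image of $\sigma_0$ under $T_s$ has a density $\sigma_s$, and $\sigma_s(T_sx)\le\sigma_0(x)^{1-s}\sigma_1(Tx)^s$ for $\sigma_0$-almost every $x$.

**Lemma 4** (large sets) Let $g:V\to[0,1]$ have $\mu(g=0)\ge p$ and $\mu(g=1)\ge p$, where $p>0$. With $M=\Gamma+\ln(1/p)$,

$$\mathcal E(g)\ge c\,e^{-\beta}p\,m^{-2}M^{-8}.$$

**Proof** Let $\pi$ be the probability measure on $A$ with density proportional to $e^{f_0}$, and let $\Sigma$ be its covariance. Then $\mu\le e^B\pi$.

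*Step 1.* Suppose $\psi$ is Lipschitz and the sets $S_0=\{\psi\le1/3\}$ and $S_1=\{\psi\ge2/3\}$ have $\mu$-measure at least $p/2$. We claim that

$$\int|\Sigma^{1/2}\nabla\psi|_2^2\,d\mu\ge c\,e^{-\beta}pM^{-3}. \tag{7}$$

Let $\rho_j$ be $\mu$ conditioned on $S_j$, so that $\rho_j\le(2e^B/p)\pi$. For $\chi$ as in the concentration statement, Jensen's inequality gives $|\int\chi\,d\rho_j|\le\kappa\ln(6e^B/p)$. By Kantorovich duality, $\rho_0$ and $\rho_1$ have a coupling whose mean $|\cdot|_\Sigma$-distance is at most

$$W=2\kappa\ln(6e^B/p)\le CM^{3/2}.$$

Condition this coupling on the distance being at most $2W$, an event of probability at least $1/2$. The new marginals $\sigma_j$ are supported on $S_j$ and satisfy $\sigma_j\le(4/p)\mu$.

Let $T$ be the optimal map from $\sigma_0$ to $\sigma_1$ for $|\cdot|_\Sigma^2$. Its cost is at most $4W^2$, so $|Tx-x|_\Sigma\le4W$ with $\sigma_0$-probability at least $3/4$. For almost all such $x$,

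$$\tfrac19\le(\psi(Tx)-\psi(x))^2\le16W^2\int_0^1|\Sigma^{1/2}\nabla\psi(T_sx)|_2^2\,ds .$$

The interpolation statement and (2) give $\sigma_s\le(4e^\beta/p)\mu$. Integrating the last display against $\sigma_0$ proves (7).

*Step 2.* The relative entropy of $\pi$ with respect to the uniform law is at most $m$. Take Talagrand's coupling, and put $S=m^{-2}\mathbf E(X-U)(X-U)^T$. Then

$$S_{ii}\le1,\qquad \operatorname{tr}S\le Cm,\qquad \Sigma\preceq2\operatorname{Cov}(U)+2m^2S\preceq m^2(I+2S).$$

Let $u\ge1$ and $\eta=cu^{-3/2}$. Let $\zeta=\eta S^{1/2}Z$, where $Z$ is standard Gaussian. For $c$ small enough, Gaussian tail bounds show that $\zeta$ satisfies the hypotheses of Lemma 2 except with probability $Cne^{-u}$. The integrand in that lemma never exceeds $n+1$. Hence

$$\Theta:=\mathbf E\int\Big[(\bar g(z+\zeta)-g(z))^2+|\nabla\bar g(z+\zeta)|_2^2\Big]d\mu\le C\ell^2\big(\mathcal E(g)+n^2e^{-u}\big). \tag{8}$$

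Put $\psi(z)=\mathbf E\,\bar g(z+\zeta)$. Gaussian integration by parts gives

$$S^{1/2}\nabla\psi(z)=\eta^{-1}\mathbf E\big[(\bar g(z+\zeta)-g(z))Z\big].$$

By Bessel's and Jensen's inequalities,

$$\|\psi-g\|^2\le\Theta,\qquad \int|\Sigma^{1/2}\nabla\psi|_2^2\,d\mu\le Cm^2u^3\Theta .$$

If $\Theta\le p/18$, then $\mu(|\psi-g|>1/3)\le p/2$, and (7) applies. So in every case $\Theta\ge ce^{-\beta}p/(m^2u^3M^3)$.

Take $u$ to be a sufficiently large constant times $M$. Each of $e^\beta$, $1/p$, $nm$ and $M$ is at most $e^M$, so the error term in (8) is at most half of this lower bound. The lemma follows. ■

**Lemma 5** (small sets) Let $g:V\to[0,\infty)$ have $\mu(g>0)\le e^{-H}$, where $H>2(B+\beta)$. Then

$$\mathcal E(g)\ge c\,e^{-\beta}\,\frac{H\min\{H,m\}}{m^2\ell}\,\|g\|^2 .$$

**Proof** Put $G=e^{f_1}$. We first show that, for every $g\ge0$ on $V$ with $\int g^2G=1$ and every $\theta\in(0,1]$,

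$$\int g^2\ln(g^2)\,G\le B+m\theta+Ce^\beta m\ell\,\theta^{-1}\mathcal E(g). \tag{9}$$

By continuity we may assume $g>0$. Let $T(z)=z+w(z)$ be the triangular map of Knothe (1957) from $g^2G$ to $F$, obtained by matching successive conditional distribution functions. As a function of $z_i$, the coordinate $T_i$ is an increasing bi-Lipschitz bijection of $[0,m]$. In particular $|w_i|\le m$, and $w_i=0$ when $z_i\in\{0,m\}$. Almost everywhere, $g^2G=F(T)\prod_i(1+\partial_iw_i)$. So (6) gives

$$\int g^2\ln(g^2)\,G\le B+\sum_i\int g^2\big(w_i\,\partial_iG+G\ln(1+\partial_iw_i)\big). \tag{10}$$

Fix $i$ and a generic line parallel to $e_i$, and drop the index $i$. For almost every $\tau>0$, the set $\{G>\tau\}$ on this line is a finite union of intervals. By the one-dimensional coarea formula, the contribution of the line to (10) is

$$\int_0^\infty\sum_{(a,b)}\Big[g(a)^2w(a)-g(b)^2w(b)+\int_a^bg^2\ln(1+w')\Big]d\tau ,$$

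where the sum is over these intervals.

On one interval, let $\gamma$ be the maximum of $g$ and $\omega$ its oscillation. Two applications of $\ln y\le y-1$ give

$$g^2\ln(1+w')\le\gamma^2w'+\gamma^2-g^2+2g^2\ln(g/\gamma)\le\gamma^2w'+3(\gamma-g)^2 .$$

The bracket is therefore at most

$$3m\omega^2+(\gamma^2-g(b)^2)w(b)-(\gamma^2-g(a)^2)w(a).$$

Now $0\le\gamma^2-g^2\le(1+1/\theta)\omega^2+\theta g^2$, and $w$ vanishes at $0$ and $m$. So the bracket is at most

$$\frac{7m\omega^2}\theta+m\theta\sum_{p\in\{a,b\}\setminus\{0,m\}}g(p)^2 .$$

Sum over intervals, and integrate over $\tau$ and over lines. By coarea, the second term gives $m\theta\int g^2|\partial_iG|$. The sum of this over $i$ is at most $m\theta$, because $f_1$ also satisfies (3).

For the first term, apply (4) to the cells that meet $(a,b)$. At a given level, two distinct cells $C_x,C_y$ are both met by at most one interval. This happens only if $\tau\le e^{\beta+1}\min\{\mu(x),\mu(y)\}$. So the first term contributes at most $Ce^\beta m\ell\theta^{-1}\mathcal E_i(g)$, and (9) is proved.

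Under the hypothesis of the lemma, Jensen's inequality bounds the left side of (9) from below by $-\ln\int_{\{g>0\}}G\ge H-\beta$. Take $\theta=\min\{1,H/(4m)\}$, and use $\|g\|^2\le\int g^2G=1$. ■

It remains to pass from $\mathcal E$ to $\mathcal D$. Let $Q_t$ be the semigroup of the chain that jumps from $x$ to $y=x+ke_i\in V$ at rate $k^{-2}\min\{1,\mu(y)/\mu(x)\}$. This chain is $\mu$-reversible and has Dirichlet form $\mathcal E$.

**Lemma 6** (bundling jumps) For each $u\ge\ell$ there is a $t\ge c/(\ell^2u)$ such that every $g:V\to[0,1]$ satisfies

$$\langle g,g-Q_tg\rangle\le C\ell\,\mathcal D(g)+e^{-u}.$$

This too uses only (1), and is proved in the Appendix.

**Proof of Theorem 2** First suppose that $0\le g\le1$, that $\mu(g>0)=s=e^{-H}\le1/2$, and that $\mu(g=1)\ge s/8$. Apply Lemma 6 with $u=C'(H+\Gamma)$, where $C'\ge1$ is a constant to be chosen. Put $\Theta=\langle g,g-Q_tg\rangle$. We claim that

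$$\Theta\ge\frac c{C'}\,s\,e^{-\beta}m^{-2}\Gamma^{-12}\min\{H,m\}. \tag{11}$$

This is clear if $\Theta>s/144$, so assume otherwise. The spectral theorem gives $\|g-Q_tg\|^2\le\Theta$ and $t\,\mathcal E(Q_tg)\le\Theta$. Hence $g'=\min\{1,(3Q_tg-1)_+\}$ satisfies

$$\mu(g'=1)\ge s/16,\qquad\mu(g'>0)\le17s/16,\qquad\mathcal E(g')\le9\Theta/t .$$

If $H\le2(B+\beta)+2$, then $H\le C\Gamma$ and $t\ge c/(C'\Gamma^3)$. In this case Lemma 4 with $p=s/16$ gives (11). Otherwise $t\ge c/(C'H\Gamma^3)$, and Lemma 5 with $H-1$ in place of $H$ gives (11).

For $C'$ large, $e^{-u}$ is at most half the right side of (11). Lemma 6 then gives

$$\mathcal D(g)\ge c\,s\,e^{-\beta}m^{-2}\Gamma^{-13}\min\{H,m\}. \tag{12}$$

For general $g$ we use dyadic truncation, as in Bakry, Coulhon, Ledoux and Saloff-Coste (1995). For $k\in\mathbf Z$, put $p_k=\mu(g>2^k)$ and $g_k=\min\{1,(2^{-k}g-1)_+\}$. Then

$$\sum_k4^k\mathcal D(g_k)\le\mathcal D(g),\qquad P:=\sum_k4^kp_k\ge\|g\|^2/4 .$$

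Call $k$ good if $p_{k+1}\ge p_k/8>0$. Since

$$P=\sum_k4^{k+1}p_{k+1}\le4\sum_{k\text{ good}}4^kp_k+P/2,$$

the good indices carry at least $P/8$. For each of them, (12) applies to $g_k$ with $s=p_k\le e^{-H}$. Summing proves the theorem. ■

**Corollary** The Cauchy walk has spectral gap at least $c\lambda_*$. Started from the uniform law on $V$, it is within total variation distance $\epsilon$ of $q$ after $C\lambda_*^{-1}\ln(m/\epsilon)$ steps.

**Proof** For the gap, subtract a $\mu$-median from a function and apply Theorem 2 to the positive and negative parts.

For the mixing time we follow the spectral profile argument of Goel, Montenegro and Tetali (2006). Let $h_t$ be the density with respect to $q$ after $t$ steps, and let $v_t=\operatorname{Var}_qh_t$. Then $v_t\le v_0\le e^m$, and laziness gives $v_{t+1}\le v_t-\mathcal D(h_t)$.

The function $g=(h_t-v_t/4)_+$ satisfies $\mathcal D(g)\le\mathcal D(h_t)$, $\mathbf E_qg^2\ge v_t/2$ and $\mu(g>0)\le4e/v_t$. So, while $v_t\ge(4e)^2$, Theorem 2 gives

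$$v_{t+1}\le v_t(1-c\lambda_*\ln v_t),\qquad\text{and hence}\qquad\ln v_{t+1}\le(1-c\lambda_*)\ln v_t .$$

After $C\lambda_*^{-1}\ln m$ steps we have $v_t\le(4e)^2$. The gap then brings $v_t$ below $\epsilon^2$ in $C\lambda_*^{-1}\ln(1/\epsilon)$ further steps. ■

## 4 Sampling according to $F$

We finish with the rejection step of Applegate and Kannan. Let $k=\lceil3\ln(2/\epsilon)\rceil$. Repeat the following at most $k$ times, and output an arbitrary point if every trial fails.

1. Run the Cauchy walk from a uniform point of $V$ until the Corollary guarantees error $\epsilon/(2k)$. Let $x$ be its state.
2. Draw $z$ uniformly from $C_x$.
3. With probability $F(z)/(\sqrt e\,F(x))$, output $z$ and stop.

**Proposition 2** This algorithm solves problem 1 with $O(e^\beta m^2\Gamma^{13}\log^2(m/\epsilon))$ evaluations.

**Proof** The acceptance probability lies in $[1/e,1]$. If every $x$ had law $q$, an accepted point would have law $\mu$, and all trials would fail with probability at most $(1-1/e)^k\le\epsilon/2$. Using the actual laws of the $k$ states changes the output law by at most $\epsilon/2$. ■

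**Remark** Applegate and Kannan state their problem on a finer grid. If each cell holds equally many points of that grid, drawing one of them in step 2 solves their version at the same cost.

## 5 Integration of $F$

We use the standard product estimator along a cooling schedule; see, for example, Štefankovič, Vempala and Vigoda (2009). Let $Z(s)=\int_AF^s$, so that $Z(0)$ is known. For $0\le s\le1$, the function $F^s$ satisfies our hypotheses. Put

$$k=\lceil\log_2m\rceil,\qquad D=\min\{m,\ 1+n\ln m\},\qquad N=\lceil16(k+1)D/\epsilon^2\rceil .$$

1. Cut $[0,1]$ at $2^{-k},\dots,\frac14,\frac12$. Cut each of the resulting $k+1$ intervals into $N$ equal steps.
2. For each step $[s,s+\delta]$, independently sample $X_s$ according to $F^s$, with error $1/(8(k+1)N)$.
3. Let $Y$ be $Z(0)$ times the product of the numbers $F(X_s)^\delta$.
4. Return the median of $O(\log(1/\epsilon'))$ independent copies of $Y$.

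**Proposition 3** This algorithm solves problem 2 with $\tilde O(e^\beta m^2\min\{m,n\}/\epsilon^2)$ evaluations.

**Proof** Let $f^*=\max f$, and let $E_s$ be the mean of $f$ under the density $F^s/Z(s)$. Nonnegativity of relative entropy gives $sE_s\ge\ln(Z(s)/Z(0))$. A cell containing a maximizer gives $Z(s)/Z(0)\ge m^{-n}e^{s(f^*-1)}$. Together with $f^*-E_s\le m$, these show that $(b-a)(f^*-E_a)\le D$ for each of the $k+1$ intervals $[a,b]$.

With exact samples, $\mathbf EY=Z(1)$, and $\mathbf EY^2/(\mathbf EY)^2$ is the product of $Z(s)Z(s+2\delta)/Z(s+\delta)^2$ over all steps. Within $[a,b]$ this product telescopes to

$$\frac{Z(b+\delta)/Z(b)}{Z(a+\delta)/Z(a)}\le e^{\delta(f^*-E_a)}\le e^{D/N},$$

where the denominator is bounded by Jensen's inequality. The relative variance of $Y$ is thus at most $e^{\epsilon^2/16}-1\le\epsilon^2/8$.

By Chebyshev's inequality, and allowing $1/8$ for the sampling errors, each copy of $Y$ has relative error at most $\epsilon$ with probability at least $3/4$. The median therefore has the required guarantee. Proposition 2 gives the cost. ■

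## 6 Sampling from convex bodies

**Proposition 4** Problem 3 can be solved with $n^2R^2\log^{O(1)}(nR/\epsilon)$ membership queries.

**Proof** On $[-R,R]^n$, use the function $F(x)=\exp(-2n(\|x\|_K-1)_+)$ of Applegate and Kannan, where $\|\cdot\|_K$ is the gauge of $K$. It has $\beta=0$ and $\alpha=2n$, so $m=\lceil4nR\rceil$. It equals 1 on $K$, and

$$\int F\le\operatorname{Vol}(K)\Big(1+n\int_0^\infty(1+t)^{n-1}e^{-2nt}dt\Big)\le2\operatorname{Vol}(K).$$

Draw $O(\log(1/\epsilon))$ samples according to $F$, each with error $c\epsilon/\log(1/\epsilon)$, and return the first that lies in $K$.

Suppose this takes $T$ evaluations in all. Bisection on the gauge computes each to relative error $c\epsilon/T$ with $O(\log(nRT/\epsilon))$ queries. For small $c$, the exact and approximate runs can be coupled to agree with probability at least $1-\epsilon/2$. ■

This completes the proof of Theorem 1.

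**Remark** These bodies may be far from isotropic even when $R=2$. For example, the uniform law on $\{x\in[-2,2]^n:\max_ix_i-\min_ix_i\le2\}$ has variance of order $n$ along the diagonal.

## 7 Lower bounds

Here $A=[0,m]^n$ and $\alpha=1$.

**Proposition 5** Let $n\ge4$ and $m\ge16e^\beta$. For every symmetric stochastic matrix $P$ on $V$, there is an $F$ satisfying (1) and (2) for which the Metropolis walk with proposal $P$ has spectral gap at most $Ce^{-\beta}m^{-2}$.

**Proof** For $j=2,3,4$, choose $a_j\in[m/4,m/2]$ and $b_j\in[0,1/4]$ independently and uniformly. Let $\chi$ be 1 on $[m/4,3m/4]$, zero outside $[m/8,7m/8]$, and linear in between. Put

$$\varphi(x)=-\frac18\sum_{j=2}^4|x_j-a_j-b_jx_1|,\qquad f(x)=\varphi(x)-\beta\chi(x_1).$$

Both terms of $f$ are $\frac12$-Lipschitz, and (2) holds because $\varphi$ is concave.

For each value of $x_1$, the sum of $e^\varphi$ over the other coordinates is $\Theta(m^{n-4})$. So $\sum_VF=\Theta(m^{n-3})$, and each of the slabs $x_1\le m/8$ and $x_1\ge7m/8$ has $q$-measure at least $c$. Let $g$ be the function of $x_1$ that rises linearly from 0 at $3m/8$ to 1 at $5m/8$ and is constant on either side. Then $\operatorname{Var}_qg\ge c$.

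Fix $x,y$ with $s=|x_1-y_1|\ge1$. The pair $(a_j+b_jx_1,\ a_j+b_jy_1)$ has density at most $16/(ms)$. Therefore

$$\mathbf E\min\{e^{\varphi(x)},e^{\varphi(y)}\}\le\mathbf E\,e^{(\varphi(x)+\varphi(y))/2}\le C(ms)^{-3}.$$

If $s\le m/8$ and $g(x)\ne g(y)$, then $\chi(x_1)=\chi(y_1)=1$. Since $|g(x)-g(y)|\le4s/m$, for all $x,y$ we get

$$\mathbf E\min\{F(x),F(y)\}\,(g(x)-g(y))^2\le Cm^{-3}\big(e^{-\beta}m^{-2}+m^{-3}\big).$$

The entries of $P$ sum to $m^n$. So the expected Dirichlet form of $g$ is at most $C(e^{-\beta}m^{-2}+m^{-3})\le Ce^{-\beta}m^{-2}$, and some choice of the $a_j,b_j$ achieves this. ■

The second bound is the familiar hidden-bump argument.

**Proposition 6** Let $\beta\ge2$, $n\ge2\beta$ and $m\ge6\beta^2$. Any algorithm for problem 1 or 2, with $\epsilon=1/10$ and $\epsilon'=1/4$, makes at least $e^\beta/10-1$ evaluations in the worst case.

**Proof** Let $k=\lfloor\beta/\ln2\rfloor$. For $\sigma\in\{\pm1\}^k$, put

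$$f_\sigma(x)=\min\Big\{\beta,\ \big(\min_{i\le k}\sigma_i(x_i-m/2)\big)_+\Big\}.$$

It satisfies (1) and (2), and the sets $O_\sigma=\{f_\sigma>0\}$ are disjoint. It equals $\beta$ on a fraction $(1/2-\beta/m)^k\ge2^{-k-1}$ of $A$. So $\int e^{f_\sigma}\ge\frac54\operatorname{Vol}(A)$, and $O_\sigma$ carries at least a third of this integral.

Run an algorithm that makes at most $N$ evaluations on $F\equiv1$. For a uniformly random $\sigma$, its queries and any output point avoid $O_\sigma$ except with probability at most $(N+1)2^{-k}$. When they do, it behaves identically on $e^{f_\sigma}$. Either guarantee therefore forces $(N+1)2^{-k}\ge1/5$. ■

We do not know whether the factor $m^2$ is necessary for arbitrary algorithms when $n$ is large.

## Appendix

### Proof of Lemma 2

Let $s_i(z)$ be $1$ if $z_i>m-1$, $-1$ if $z_i<1$, and $0$ otherwise. Put $\Delta=\mathcal E(g)+ne^{-u}$. Let $D_i^\pm h(x)=h(x\pm e_i)-h(x)$, taken to be zero if $x\pm e_i\notin V$. Note that $\|D_i^\pm h\|^2\le e\,\mathcal E_i(h)$ and $\mathcal E_i(h)\le8\|h\|^2$.

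*Step 1: the boundary layers.* Suppose each $\chi_i:[0,m]\to[-\frac14,\frac14]$ vanishes on $[1,m-1]$. Then

$$\int\exp\Big(\sum_i\chi_i(z_i)\Big)d\mu\le e\prod_i\Big(\frac1m\int_0^me^{\chi_i}\Big). \tag{13}$$

To see this, let $\Phi_i$ be the distribution function of the density proportional to $e^{\chi_i}$. Since $\int|e^{\chi_i}-1|\le0.6$, we have

$$|m\Phi_i(t)-t|\le\frac{0.6\,m}{m-0.6}\le1 .$$

So the product of these densities can be coupled with the uniform law on $A$ within $\ell_\infty$ distance 1. The means of $F$ under the two laws then differ by a factor of at most $e$, which is (13).

Let $X=t\sum_{j\ne i}v_js_j$, for any $i$ and any $t\in[0,1]$, and let $Y=\sum_jv_j^2s_j^2$. For $0\le y\le\frac14$ we have $\cosh y-1\le y^2$ and $e^y-1\le2y$. So (13) and the hypotheses on $v$ give

$$\int e^{uX}d\mu\le C,\qquad\int e^{uY}d\mu\le C. \tag{14}$$

*Step 2: a bilinear estimate.* For all $\phi,h$ on $V$,

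$$|\langle\phi,D_i^\pm h\rangle|\le C\sqrt{\mathcal E_i(h)}\,\Big(\ell^4\mathcal E_i(\phi)+\ell\int\phi^2\big(|\partial_if|+s_i^2\big)d\mu\Big)^{1/2}. \tag{15}$$

By symmetry, consider $D_i^+$. For $\tau>0$, split the set $\{x\in V:x+e_i\in V,\ \mu(x)>\tau\}$ into maximal runs $a,a+e_i,\dots,b-e_i$. To each run attach the interval $I=\{a,\dots,b\}$. Then $\langle\phi,D_i^+h\rangle$ is the integral over $\tau$ of the sums of $\phi D_i^+h$ over these runs. By Lemma 1, the sum over one run has absolute value at most

$$C\sqrt{E_I(h)}\,\big(\ell^4E_I(\phi)+\ell\,\phi(a)^2\big)^{1/2}.$$

At each level, a pair of distinct points $x,y$ lies in at most one $I$, and it does so only if $\tau<e\min\{\mu(x),\mu(y)\}$. Hence $\int\sum_IE_I(h)\,d\tau\le e\,\mathcal E_i(h)$, and likewise for $\phi$.

A point $x$ with $x_i=\frac12$ starts a run for a set of levels of length $\mu(x)$. For any other $x$, this length is at most

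$$|\mu(x)-\mu(x-e_i)|\le\int_{C_x\cup C_{x-e_i}}|\partial_if|\,d\mu .$$

On $C_{x-e_i}$, use $\phi(x)^2\le2\phi^2+2(D_i^+\phi)^2$ and $|\partial_if|\le1$. This gives

$$\int\sum_I\phi(a)^2\,d\tau\le\int\phi^2\big(s_i^2+3|\partial_if|\big)d\mu+2e\,\mathcal E_i(\phi).$$

Cauchy–Schwarz now proves (15).

*Step 3: the energy of a shifted function.* For $w\in[-1,1]^n$ and $x\in V$, put $P_wg(x)=\bar g(x+w)$. The operator $P_w$ is a Markov kernel. Independently for each $j$, it moves coordinate $j$ by $\operatorname{sgn}w_j$ with probability $|w_j|$, unless that would leave $V$. Its column sums are

$$\sum_xP_w(x,y)=\prod_j\big(1+w_js_j(y)\big).$$

Let $w^i$ be $w$ with coordinate $i$ set to zero. For $0<|w_i|<1$, with $\pm$ the sign of $w_i$,

$$P_wg=P_{w^i}g+|w_i|\,D_i^\pm P_{w^i}g,\qquad\partial_i\bar g(x+w)=\pm D_i^\pm P_{w^i}g(x). \tag{16}$$

In particular $\mathcal E_i(P_wg)\le C\mathcal E_i(P_{w^i}g)$.

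Write $\mathcal E_i(g)=\sum_y\mu(y)\gamma_i(y)$ by grouping the pairs $(y,y+ke_i)$ according to $y$. Then $0\le\gamma_i\le2$. The kernel $P_{w^i}$ displaces $x$ and $x+ke_i$ in the same way, by at most 1 in the maximum norm. So Jensen's inequality gives

$$\mathcal E_i(P_{w^i}g)\le e\sum_y\mu(y)\gamma_i(y)\prod_{j\ne i}\big(1+w_js_j(y)\big).$$

Now take $w=o+tv$, where $t\in[0,1]$ and $o$ is uniform on $[-\frac12,\frac12]^n$. The expectation of the product is at most $e^{X}\le e+e^{uX-u+1}$. By (14),

$$\mathbf E\,\mathcal E_i(P_{w^i}g)+\mathbf E\,\mathcal E_i(P_wg)\le C\big(\mathcal E_i(g)+e^{-u}\big). \tag{17}$$

*Step 4: conclusion.* For any $\Psi\ge0$ we have $\int\Psi\,d\mu\le e\,\mathbf E\sum_x\mu(x)\Psi(x+o)$. So (16) and (17) give

$$\int|\nabla\bar g(z+v)|_2^2\,d\mu\le C\Delta .$$

Next put $\phi=P_{o+v}g-P_og$. Then $|\phi|\le1$, and $\mathbf E\,\mathcal E(\phi)\le C\Delta$ by (17). Also

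$$\|\phi\|^2=\int_0^1\sum_iv_i\,\big\langle\phi,\ \partial_i\bar g(\cdot+o+tv)\big\rangle\,dt .$$

Apply (16) and (15) to each term. Then use Cauchy–Schwarz over $i$, $t$ and $o$, together with (17) and (3). The result is

$$\mathbf E\|\phi\|^2\le C\sqrt\Delta\,\Big(\ell^4\Delta+\ell\,\mathbf E\int\phi^2(1+Y)\,d\mu\Big)^{1/2}.$$

Since $Y\le1+e^{u(Y-1)}$, (14) gives $\int\phi^2Y\,d\mu\le\|\phi\|^2+Ce^{-u}$. Solving the resulting quadratic inequality gives $\mathbf E\|\phi\|^2\le C\ell^2\Delta$. Thus

$$\int(\bar g(z+v)-\bar g(z))^2\,d\mu\le C\ell^2\Delta .$$

It remains to show that $\|\bar g-g\|^2\le C\mathcal E(g)$. Cut $A$ into boxes along the hyperplanes $z_i\in\frac12+\mathbf Z$. For $z$ uniform in one such box $\Omega$, the center of the cell containing $z$ is uniform on the discrete cube $V\cap\Omega$. The value $\bar g(z)$ is the conditional mean of $g$ at a random rounding of $z$, and that rounding is also uniform on $V\cap\Omega$. By the Poincaré inequality on the discrete cube,

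$$\int_\Omega(\bar g-g)^2\le4\operatorname{Vol}(\Omega)\operatorname{Var}_{V\cap\Omega}(g)\le\int_\Omega\sum_i\big[(D_i^+g)^2+(D_i^-g)^2\big].$$

On $\Omega$, the function $F$ varies by a factor of at most $e$. Summing over the boxes finishes the proof. ■

### Proof of Lemma 6

Let

$$r(x)=\sum_{i,\,k\ne0:\ x+ke_i\in V}k^{-2}\Big(1-\frac{\mu(x+ke_i)}{\mu(x)}\Big)_+\le4n$$

be the rate at which the chain $Q_t$ rejects jumps of the free process at $x$.

*Step 1: rejections are rare.* We show that, for $u\ge\ell$ and $r_0=C\ell^2u\ge1$,

$$\int(r-r_0)_+\,d\mu\le e^{-u}. \tag{18}$$

For $z\in A$ and $0<|k|<m$, let $z^{i,k}$ be $z+ke_i$ with coordinate $i$ clamped to $[0,m]$. For $0<\eta\le1$, put

$$N_\eta(z)=\sum_{i,k}k^{-2}\,\mathbf 1\big[f(z)-f(z^{i,k})\ge\eta\big].$$

Suppose that $U=\{N_\eta\ge N\}$ has $\mu(U)\ge e^{-u}$. Let $\rho$ be the probability density on $A$ proportional to $F(z)\exp(-\lambda\operatorname{dist}_\infty(z,U))$, where $\lambda=4(u+1)/\eta$. The points at distance at least $\eta/4$ from $U$ have $\rho$-measure at most $1/e$. At all other points $N_{\eta/2}\ge N$, by the Lipschitz condition. Hence $N\le2\int N_{\eta/2}\,\rho$.

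If $f(z)-f(z^{i,k})\ge\eta/2$, then on the segment $L$ from $z$ to $z^{i,k}$,

$$\rho(z)\le\min_L\rho+\int_L|\partial_i\rho|\le\int_L\Big(\frac2\eta\,\rho\,|\partial_if|+|\partial_i\rho|\Big).$$

Integrating over $z$, the $\rho$-measure of such points is at most $|k|\int_A\big(\frac2\eta\rho|\partial_if|+|\partial_i\rho|\big)$. Now sum over $i$ and $k$ with weights $k^{-2}$, using (3) and $\sum_i|\partial_i\rho|\le(1+\lambda)\rho$. We get $N\le C\ell u/\eta$. With a larger constant, therefore,

$$\mu\big(N_\eta\ge C\ell u/\eta\big)<e^{-u}.$$

Put $r^*=\int_0^1N_\eta\,d\eta$. Then $r^*\le4n$ and $r^*\le1+\sum_{j=1}^J2^{-j}N_{2^{-j}}$. So $r^*\le C\ell^2u$ outside a set of measure $Je^{-u}$. Replacing $u$ by a constant multiple of itself gives (18) for $r^*$.

Finally,

$$(\mu(x)-\mu(x+ke_i))_+\le\int_{C_x}\min\big\{1,(f(z)-f(z+ke_i))_+\big\}\,d\mu .$$

So $r(x)$ is at most the $\mu$-average of $r^*$ over $C_x$. Jensen's inequality gives (18).

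*Step 2: comparison of paths.* If $r_0\le2^J$, choose $t=2^{-j}$ with $0\le j\le J$ and $1/(2r_0)<t\le1/r_0$. Otherwise take $t=2^{-J}$. In both cases $t\ge c/(\ell^2u)$.

Let $(X_s)$ be the stationary chain with semigroup $Q_s$, and let $\mathcal B$ be the event $\int_0^tr(X_s)\,ds>2$. In the first case, $\mathcal B$ forces $\int_0^t(r(X_s)-r_0)_+\,ds>1$, so $\Pr[\mathcal B]\le e^{-u}$ by (18) and Markov's inequality. In the second case $tr\le1$ everywhere, so $\mathcal B$ is empty.

A path that visits $x_0,\dots,x_N$ during $[0,t]$ has the following density with respect to the free process started at $x_0$:

$$\exp\Big(\int_0^tr(X_s)\,ds\Big)\prod_{l=1}^N\min\Big\{1,\frac{\mu(x_l)}{\mu(x_{l-1})}\Big\}.$$

Outside $\mathcal B$, this is at most $e^2\min\{1,\mu(x_N)/\mu(x_0)\}$. Therefore

$$\langle g,g-Q_tg\rangle=\tfrac12\,\mathbf E\big(g(X_0)-g(X_t)\big)^2\le\frac{e^2}2\sum_{x,y}R_t(x,y)\min\{\mu(x),\mu(y)\}\,(g(x)-g(y))^2+e^{-u}.$$

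By Proposition 1 and $\mu(x)\le e\,q(x)$, the first term on the right is at most $C\ell\,\mathcal D(g)$. ■
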